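\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{titlesec}
\titleformat{\section}{\large\bfseries}{\thesection}{0.8em}{}
\titleformat{\subsection}{\normalsize\bfseries}{\thesubsection}{0.8em}{}
\titleformat{\subsubsection}[runin]{\normalsize\bfseries}{\thesubsubsection}{0.5em}{}[.]
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Kp}{\mathbf{K}_\perp}
\newcommand{\err}{\operatorname{err}}

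\begin{document}

\begin{center}
{\small\itshape Preprint. January 2027.\par}
\vspace{1.5em}
{\LARGE\bfseries Parameter errors as moments: A direct proof of feasible-set convergence for orthogonalized kernels\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1em}

{\small\leftskip=1cm\rightskip=1cm\noindent\textbf{Abstract.}
A physical model augmented with a kernel correction has well-defined parameters once the correction is required to be orthogonal to the model. Donati, Novara, Dabbene, and Mammarella proved that all the parameters compatible with the data then approach a single canonical value, provided that the inputs fill the operating domain and the noise bound tends to zero. Their proof argues by contradiction and uses the Arzel\`a--Ascoli theorem. In this work, the theorem is proved directly, in a few lines, under the same hypotheses, including arbitrary continuous kernels and discontinuous physical bases. The parameter error is a moment of the difference between two maps, and this difference is estimated from its value at the nearest input. The argument also yields an explicit bound for finite data sets. Short derivations of the orthogonalized kernel, of the associated estimator, and of its worst-case optimality are included, the last one without convex duality.
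\par
\medskip\noindent\textbf{Keywords:}
Set-membership identification; identifiability; model discrepancy; reproducing kernel Hilbert spaces; sampling inequalities
\par}

\section{Introduction}\label{sec:intro}

Models derived from first principles rarely explain a system completely, and a common remedy is to add a correction learned from data. The price is that the correction may imitate a change of the physical parameters, which then cannot be recovered even from perfect measurements. The difficulty is familiar from the calibration of computer models in the framework of Kennedy and O'Hagan~\cite{KO}. Tuo and Wu~\cite{TW} take as target the parameter of the best $L^2$ approximation of the true response, and obtain convergence rates for an estimator of it, with exact data, a convex domain, and a compact parameter set. The works~\cite{Plumlee,PJ} build the corresponding orthogonality condition into the covariance of a Gaussian process.

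Donati, Novara, Dabbene, and Mammarella~\cite{DNDM} recently brought this idea to \emph{set-membership identification}, where only bounds on the noise and on the discrepancy are known. Their main identifiability result~\cite[Theorem~3]{DNDM} concerns the whole set of parameters that the data do not rule out: this set collapses to the target when the fill distance of the inputs and the noise bound both tend to zero. The statement is very general. The domain is any compact set, the kernel is merely continuous, the physical basis may have jumps, and no prior bound is placed on the parameters.

The proof in~\cite{DNDM}, which is the only one known to us, is indirect. It takes a sequence of feasible parameters that stay away from the target and rescales it, since it might be unbounded. It then extracts a limit by the Arzel\`a--Ascoli theorem, transfers the orthogonality constraints to the limit, shows that the limiting difference of maps vanishes almost everywhere, and reaches a contradiction. No estimate for a given data set results.

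A more direct route is suggested by sampling theory. There, it is standard to compare a function with its value at the nearest sample and to absorb the resulting error into the left-hand side of the estimate. This device is used for band-limited functions in~\cite{Grochenig}, and absorption also underlies the passage from sampling inequalities to stability inequalities surveyed in~\cite{RSZ}. We borrow the device, but no result of these works is needed.

The contributions are the following. First, we prove~\cite[Theorem~3]{DNDM} in full generality by integrating one pointwise inequality. Orthogonality gives an exact formula for the error of every feasible parameter, and using this formula at the outset removes all the steps listed above. The only tools are the reproducing property, the Cauchy--Schwarz inequality, and dominated convergence. Second, the same computation bounds the feasible set for finite data. Third, independently of the main proof, we derive the other two theorems of~\cite{DNDM} and the worst-case optimality of its estimator. For the latter, the intermediate value theorem replaces strong duality.

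\subsubsection*{Outline} Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:sm} contains the convergence theorem and its proof. Section~\ref{sec:kernel} treats the kernel and the estimator. Two examples are worked out in Section~\ref{sec:ex}, and conclusions are drawn in Section~\ref{sec:concl}.

\subsubsection*{Notation} The Euclidean and maximum norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $\mathbf{I}_n$ is the identity matrix of order $n$. For a symmetric matrix $A$, we write $A\succ0$ for positive definiteness, $\lambda_{\min}(A)$ and $\lambda_{\max}(A)$ for the extreme eigenvalues, and $A^\dagger$ for the Moore--Penrose pseudoinverse. The adjoint of an operator $B$ is $B^*$.

\section{Physical models with orthogonal corrections}\label{sec:setting}

The definitions and assumptions of this section are those of~\cite{DNDM}. The data $\cD=\{(x_t,y_t)\}_{t=1}^T$, with inputs in $\cX\subseteq\R^{n_x}$, satisfy
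\[
y_t=\bar g(x_t)+e_t,\qquad \bar g\doteq f^\top\bar\theta+\Delta .
\]
Here, $f:\cX\to\R^{n_\theta}$ is the known physical basis, whereas the parameter $\bar\theta$, the discrepancy $\Delta$, and the noise $e\in\R^T$ are unknown.

\subsection{Reference geometry and canonical parameter}

An operating domain $\Omega\subseteq\cX$ and a weight $\rho:\Omega\to[0,\infty)$ are given.

\begin{assumption}[reference geometry]\label{ass:geom}
(i) The set $\Omega$ is compact and $\rho$ is integrable; (ii) the restriction of $f$ to $\Omega$ is bounded, and continuous at almost every point; (iii) $G\doteq\int_\Omega ff^\top\rho\,dx\succ0$.
\end{assumption}

Item \textit{(ii)} is the weaker of the two regularity conditions admitted in~\cite{DNDM}, and it holds for every continuous $f$. Let $L^2_\rho$ be the space of functions that are square integrable on $\Omega$ with weight $\rho$, and set
\[
\psi\doteq G^{-1}f\rho,\qquad
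\vartheta_\rho(g)\doteq\int_\Omega\psi(x)g(x)\,dx,\quad g\in L^2_\rho .
\]
The function $\psi$ is integrable and $\int_\Omega\psi f^\top dx=\mathbf{I}_{n_\theta}$, so that $\vartheta_\rho(f^\top a)=a$ for every $a\in\R^{n_\theta}$. By the normal equations, $\vartheta_\rho(g)$ is the minimizer of $\int_\Omega(g-f^\top a)^2\rho\,dx$ over $a$.

\begin{definition}[canonical parameter]
For $\Delta\in L^2_\rho$, the \emph{canonical parameter} is $\theta_\rho\doteq\vartheta_\rho(\bar g)$, and the \emph{orthogonal discrepancy} is $\Delta_\perp\doteq\bar g-f^\top\theta_\rho$.
\end{definition}

\subsection{Admissible corrections}

\begin{assumption}[kernel]\label{ass:kernel}
The function $\kappa:\cX\times\cX\to\R$ is a \emph{kernel}, i.e., it is continuous and symmetric, and all the matrices $[\kappa(\xi_i,\xi_j)]_{i,j}$ formed from finitely many points of $\cX$ are positive semidefinite.
\end{assumption}

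Let $\cH$ be the reproducing kernel Hilbert space (RKHS) of $\kappa$~\cite{Aronszajn}, i.e., the Hilbert space of functions on $\cX$ that contains the sections $\kappa_x\doteq\kappa(\cdot,x)$ and in which $h(x)=\langle h,\kappa_x\rangle_\cH$. Since
\[
\|\kappa_x-\kappa_{x'}\|_\cH^2=\kappa(x,x)-2\kappa(x,x')+\kappa(x',x'),
\]
the map $x\mapsto\kappa_x$ is continuous, and hence bounded on $\Omega$. The same is then true of every $h\in\cH$. The admissible corrections form the subspace
\[
\cH_\perp\doteq\Bigl\{h\in\cH:\ \int_\Omega fh\rho\,dx=0\Bigr\}=\{h\in\cH:\ \vartheta_\rho(h)=0\}.
\]
By linearity of the integral, the parameter of a corrected model is a moment of that model:
\begin{equation}
a=\int_\Omega\psi(x)\bigl(f(x)^\top a+h(x)\bigr)\,dx,
\qquad a\in\R^{n_\theta},\ h\in\cH_\perp .
\label{eqn:moment}
\end{equation}

\section{Set-membership identifiability}\label{sec:sm}

\subsection{Feasible parameter set}

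The prior information consists of a set $\cE\subset\R^T$ and a number $\beta>0$.

\begin{assumption}[set-membership information]\label{ass:info}
(i) $e\in\cE$; (ii) $\Delta\in L^2_\rho$, $\Delta_\perp\in\cH$, and $\|\Delta_\perp\|_\cH\leq\beta$.
\end{assumption}

In~\cite{DNDM}, $\cE$ is also compact, convex, and symmetric, which is not needed in this section. We write $Y\doteq[y_1,\dots,y_T]^\top$ and $[g]_\cD\doteq[g(x_1),\dots,g(x_T)]^\top$.

\begin{definition}[feasible parameter set]\label{def:fps}
The set $\cS_\perp(\cD)$ consists of the $\theta\in\R^{n_\theta}$ such that $Y-[f^\top\theta+\delta]_\cD\in\cE$ for some $\delta\in\cH_\perp$ with $\|\delta\|_\cH\leq\beta$.
\end{definition}

Since $\vartheta_\rho(\Delta_\perp)=\theta_\rho-\theta_\rho=0$, Assumption~\ref{ass:info} gives $\Delta_\perp\in\cH_\perp$, and hence $\theta_\rho\in\cS_\perp(\cD)$.

\subsection{Convergence to the canonical parameter}

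Let $\cD_k$, $k\in\mathbb{N}$, be data sets with inputs in $\Omega$. Denote by $\pi_k(x)$ the input of $\cD_k$ nearest to $x$, with ties resolved in favor of the smallest index. The map $\pi_k$ is measurable, and $\tau_k\doteq\sup_{x\in\Omega}\|x-\pi_k(x)\|_2$ is the fill distance. Define
\begin{gather*}
\sigma(x,x')\doteq\max\bigl\{\|f(x)-f(x')\|_2,\ \|\kappa_x-\kappa_{x'}\|_\cH\bigr\},\\
C\doteq\int_\Omega\|\psi(x)\|_2\,dx,
\qquad
q_k\doteq\int_\Omega\|\psi(x)\|_2\,\sigma\bigl(x,\pi_k(x)\bigr)\,dx .
\end{gather*}
The limit in the next statement is~\cite[Theorem~3]{DNDM}. The bound that follows it is a by-product of the proof.

\begin{thm}[convergence of the feasible set]\label{thm:conv}
Under Assumptions~\ref{ass:geom} and~\ref{ass:kernel}, suppose that every $\cD_k$ satisfies Assumption~\ref{ass:info} with a common $\beta$ and a noise set $\cE_k\subseteq\{e:\|e\|_\infty\leq\varepsilon_k\}$. If $\tau_k\to0$ and $\varepsilon_k\to0$, then
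\[
\lim_{k\to\infty}\ \sup_{\theta\in\cS_\perp(\cD_k)}\|\theta-\theta_\rho\|_2=0 .
\]
Moreover, each data set with $q_k<1$ satisfies
\begin{equation}
\sup_{\theta\in\cS_\perp(\cD_k)}\|\theta-\theta_\rho\|_2\leq\frac{2\,(C\varepsilon_k+\beta q_k)}{1-q_k}.
\label{eqn:bound}
\end{equation}
\end{thm}

\begin{proof}
Take $\theta\in\cS_\perp(\cD_k)$, with $\delta$ as in Definition~\ref{def:fps}. Let $a\doteq\theta-\theta_\rho$ and $h\doteq\delta-\Delta_\perp\in\cH_\perp$, so that $\|h\|_\cH\leq2\beta$. The maps $f^\top\theta+\delta$ and $\bar g$ both match the outputs within $\varepsilon_k$. Hence, their difference
\[
u(x)\doteq f(x)^\top a+\langle h,\kappa_x\rangle_\cH
\]
satisfies $|u(\pi_k(x))|\leq2\varepsilon_k$. Bounding $u(x)-u(\pi_k(x))$ by the Cauchy--Schwarz inequality gives
\begin{equation}
|u(x)|\leq2\varepsilon_k+\bigl(\|a\|_2+2\beta\bigr)\,\sigma\bigl(x,\pi_k(x)\bigr),\qquad x\in\Omega .
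\label{eqn:point}
\end{equation}
By~\eqref{eqn:moment}, $a=\int_\Omega\psi u\,dx$, and therefore
\[
\|a\|_2\leq2C\varepsilon_k+\bigl(\|a\|_2+2\beta\bigr)\,q_k .
\]
If $q_k<1$, solving for $\|a\|_2$ yields~\eqref{eqn:bound}.

Finally, $\sigma$ is bounded on $\Omega\times\Omega$ and, if $\tau_k\to0$, then $\sigma(x,\pi_k(x))\to0$ at every point of continuity of $f$, i.e., almost everywhere on $\Omega$. Thus, $q_k\to0$ by dominated convergence, and the limit follows from~\eqref{eqn:bound}.
\end{proof}

Subtracting the two maps and bounding the increments of $h$ through the kernel are steps that also appear in~\cite{DNDM}, where the increment bound serves to establish equicontinuity. There, orthogonality is exploited at the end, for a limit function. Applying it to $u$ itself places $\|a\|_2$ on both sides of a single inequality, so that neither a limit function nor a rescaling is required.

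\begin{remark}[rate of convergence]\label{rem:rate}
One always has
\[
q_k\leq C\sup\bigl\{\sigma(x,x'):\ x,x'\in\Omega,\ \|x-x'\|_2\leq\tau_k\bigr\}.
\]
Hence, for continuous $f$, uniform continuity can replace dominated convergence. If $\sigma(x,x')\leq L\|x-x'\|_2^s$ on $\Omega\times\Omega$ for some $s>0$, then $q_k\leq CL\tau_k^s$, and the bound~\eqref{eqn:bound} is $O(\varepsilon_k+\tau_k^s)$.
\end{remark}

\section{Estimation with the orthogonalized kernel}\label{sec:kernel}

The proof of Theorem~\ref{thm:conv} is complete and makes no use of the reproducing kernel of $\cH_\perp$. That kernel is needed to compute estimates, and this section gives short derivations of the corresponding results of~\cite{DNDM}. Assumptions~\ref{ass:geom} and~\ref{ass:kernel} are in force throughout.

\subsection{Orthogonalized kernel}

Following~\cite{Plumlee,PJ,DNDM}, let
\begin{gather*}
\eta(x)\doteq\int_\Omega f(\xi)\kappa(\xi,x)\rho(\xi)\,d\xi,
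\qquad
H\doteq\int_\Omega f\eta^\top\rho\,dx,\\
\kappa_\perp(x,x')\doteq\kappa(x,x')-\eta(x)^\top H^\dagger\eta(x').
\end{gather*}
The next result is~\cite[Theorem~1]{DNDM}. Its proof is the projection argument of that paper, condensed by means of an adjoint.

\begin{thm}[orthogonalized kernel]\label{thm:kernel}
(i) The subspace $\cH_\perp$ is closed, and the orthogonal projector $P_\perp$ onto it satisfies $P_\perp\kappa_x=\kappa_\perp(\cdot,x)$; (ii) $\kappa_\perp$ and $\kappa-\kappa_\perp$ are kernels; (iii) $\cH_\perp$, with the inner product of $\cH$, is the RKHS of $\kappa_\perp$; (iv) $\delta\in\cH$ lies in $\cH_\perp$ if and only if $f^\top\vartheta_\rho(\delta)=0$; (v) a map $f^\top\theta+\delta$ with $\delta\in\cH_\perp$ determines $\theta$ and $\delta$.
\end{thm}

\begin{proof}
The operator $B:\cH\to\R^{n_\theta}$, $Bh\doteq\int_\Omega fh\rho\,dx$, is bounded, with $\ker B=\cH_\perp$ and $B\kappa_x=\eta(x)$. Hence, $(B^*c)(x)=\langle B^*c,\kappa_x\rangle_\cH=\eta(x)^\top c$, and $BB^*=H$. The ranges of $B$ and $H$ both equal $(\ker B^*)^\perp$, so that $HH^\dagger B=B$. The operator $Q\doteq B^*H^\dagger B$ is thus self-adjoint and satisfies $BQ=B$, which gives $Q^2=Q$ and $\ker Q=\ker B$. Therefore, $P_\perp h=h-Qh$, and \textit{(i)} follows. Item \textit{(ii)} follows from the continuity of $x\mapsto\kappa_x$ and from
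\[
\kappa_\perp(x,x')=\langle P_\perp\kappa_x,P_\perp\kappa_{x'}\rangle_\cH,
\qquad
(\kappa-\kappa_\perp)(x,x')=\langle Q\kappa_x,Q\kappa_{x'}\rangle_\cH .
\]
For $h\in\cH_\perp$, $\langle h,P_\perp\kappa_x\rangle_\cH=\langle h,\kappa_x\rangle_\cH=h(x)$, which is \textit{(iii)}. Item \textit{(iv)} holds since $G\succ0$, and \textit{(v)} holds by~\eqref{eqn:moment}.
\end{proof}

\subsection{Closed form of the estimator}

Let $F\in\R^{T\times n_\theta}$ have rows $f(x_t)^\top$, and assume from now on that it has full column rank. Let $\Kp\doteq[\kappa_\perp(x_i,x_j)]_{i,j=1}^T$ and, for $z\in\R^T$, let $h_z\doteq\sum_tz_t\kappa_\perp(\cdot,x_t)\in\cH_\perp$. By Theorem~\ref{thm:kernel}(iii), for all $h\in\cH_\perp$,
\begin{equation}
\langle h_z,h\rangle_\cH=z^\top[h]_\cD,\qquad
[h_z]_\cD=\Kp z,\qquad
\|h_z\|_\cH^2=z^\top\Kp z .
\label{eqn:hz}
\end{equation}
For $\gamma>0$, and also for $\gamma=0$ if $\Kp\succ0$, define
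\[
\Psi_\gamma\doteq(\Kp+\gamma\mathbf{I}_T)^{-1},\qquad
\theta_\gamma\doteq(F^\top\Psi_\gamma F)^{-1}F^\top\Psi_\gamma Y .
\]
The following statement is~\cite[Theorem~2]{DNDM}. It can be verified by expanding a square, without the representer theorem.

\begin{thm}[orthogonal model embedding]\label{thm:est}
Let $\gamma>0$ and $\omega\doteq\Psi_\gamma(Y-F\theta_\gamma)$. Then, $(\theta_\gamma,h_\omega)$ is the unique minimizer over $\R^{n_\theta}\times\cH_\perp$ of
\[
J(\theta,\delta)\doteq\|Y-F\theta-[\delta]_\cD\|_2^2+\gamma\|\delta\|_\cH^2,
\]
and $\theta_\gamma=\vartheta_\rho(f^\top\theta_\gamma+h_\omega)$.
\end{thm}

\begin{proof}
By construction, $F^\top\omega=0$ and $Y-F\theta_\gamma-[h_\omega]_\cD=\gamma\omega$. Hence, by~\eqref{eqn:hz}, the cross terms cancel in the expansion
\[
J(\theta_\gamma+a,h_\omega+h)=J(\theta_\gamma,h_\omega)+\|Fa+[h]_\cD\|_2^2+\gamma\|h\|_\cH^2,
\qquad a\in\R^{n_\theta},\ h\in\cH_\perp .
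\]
The last two terms both vanish only for $h=0$ and $a=0$. The final claim is~\eqref{eqn:moment}.
\end{proof}

\subsection{Best achievable accuracy}

Let $\cE=\{e:\|e\|_2\leq\mu\}$, with $\mu\geq0$. The worst-case error of an estimator $\chi:\R^T\to\R^{n_\theta}$ on the $j$-th parameter is
\[
\err_j(\chi)\doteq\sup\bigl\{|\chi_j(F\theta+[\delta]_\cD+e)-\theta_j|:\ \theta\in\R^{n_\theta},\ \delta\in\cH_\perp,\ \|\delta\|_\cH\leq\beta,\ e\in\cE\bigr\}.
\]
Let $\err^\star_j$ be the supremum of $\theta_j$ over the feasible set for $Y=0$.

The optimality of regularization in problems of this kind goes back to~\cite{MM}, and the choice of the weight is studied in~\cite{FL}. The version below is~\cite[Proposition~5(iv)]{DNDM}, where relation~\eqref{eqn:fixed} is derived for an optimizer supplied by strong duality. Here, that relation is solved first. Its solution produces two opposite parameters that generate the same data, as in the classical lower bound of optimal recovery.

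\begin{proposition}[best achievable accuracy]\label{prop:acc}
Let $\Kp\succ0$. For each $j$, there is a weight $\gamma_j$ in the interval
\[
\Gamma\doteq\bigl[\mu\lambda_{\min}(\Kp)^{1/2}/\beta,\ \mu\lambda_{\max}(\Kp)^{1/2}/\beta\bigr]
\]
such that the estimator $Y\mapsto\theta_{\gamma_j}$ has worst-case error $\err^\star_j$ on the $j$-th parameter. No estimator has a smaller one.
\end{proposition}

\begin{proof}
Let $\iota_j$ be the $j$-th unit vector, $c_\gamma\doteq(F^\top\Psi_\gamma F)^{-1}\iota_j$, and $z_\gamma\doteq\Psi_\gamma Fc_\gamma$. The $j$-th entry of $\theta_\gamma$ is $z_\gamma^\top Y$, and $F^\top z_\gamma=\iota_j$, so that $z_\gamma\neq0$. By~\eqref{eqn:hz}, the right-hand side of
\begin{equation}
\gamma=\frac{\mu\,\|h_{z_\gamma}\|_\cH}{\beta\,\|z_\gamma\|_2}
\label{eqn:fixed}
\end{equation}
is a continuous map of $\Gamma$ into itself. By the intermediate value theorem, \eqref{eqn:fixed} has a solution $\gamma_j\in\Gamma$. Write $z\doteq z_{\gamma_j}$ and $R\doteq\beta\|h_z\|_\cH+\mu\|z\|_2$.

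\emph{Upper bound.} If $Y=F\theta+[\delta]_\cD+e$, with $\delta$ and $e$ admissible, then
\[
|z^\top Y-\theta_j|=|\langle h_z,\delta\rangle_\cH+z^\top e|\leq R .
\]
In particular, taking $Y=0$ gives $\err^\star_j\leq R$.

\emph{Lower bound.} Let $s\doteq\beta/\|h_z\|_\cH$, $\delta^0\doteq sh_z$, $e^0\doteq s\gamma_jz$, and $\theta^0\doteq sc_{\gamma_j}$. Then, $\|\delta^0\|_\cH=\beta$ and, by~\eqref{eqn:fixed}, $e^0=\mu z/\|z\|_2\in\cE$. Moreover,
\[
[\delta^0]_\cD+e^0=s(\Kp+\gamma_j\mathbf{I}_T)z=F\theta^0 ,
\]
and multiplying by $z^\top$ gives $\theta^0_j=R$. Both triples $\pm(\theta^0,-\delta^0,-e^0)$ generate $Y=0$. Hence, $\err^\star_j=R$, and every estimator errs by at least $R$ on one of them.
\end{proof}

\section{Examples}\label{sec:ex}

Two examples show how~\eqref{eqn:bound} is evaluated and how tight it can be. Each involves a single data set, and the index $k$ is dropped.

\subsection{Affine model with a Mat\'ern kernel}

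As in~\cite[Section~6.1]{DNDM}, let $\Omega=[-1,1]$, $\rho\equiv1$, $f(x)=[1,\ x]^\top$, and $\kappa(x,x')=(1+r)\exp(-r)$, with $r\doteq\sqrt3\,|x-x'|/\ell$. Then, $\psi(x)=[1/2,\ 3x/2]^\top$, and $C^2\leq2\int_\Omega\|\psi\|_2^2\,dx=4$. Moreover,
\[
\|\kappa_x-\kappa_{x'}\|_\cH^2=2\int_0^r\xi\exp(-\xi)\,d\xi\leq r^2 ,
\]
so that Remark~\ref{rem:rate} applies with $s=1$ and $L=\max\{1,\sqrt3/\ell\}$. Hence, if $2L\tau<1$, every feasible parameter lies within $4(\varepsilon+\beta L\tau)/(1-2L\tau)$ of $\theta_\rho$.

\subsection{A case in which the numerator is attained}

Let $\cX=\Omega=[0,1]$, $\rho\equiv1$, $f\equiv1$, and $\cE=\{e:\|e\|_\infty\leq\varepsilon\}$, so that $C=1$. For arbitrary inputs, define
\[
m\doteq\int_0^1|x-\pi(x)|\,dx,\qquad v(x)\doteq|x-\pi(x)|-m,\qquad \kappa(x,x')\doteq v(x)v(x').
\]
Then, $\cH=\cH_\perp=\operatorname{span}\{v\}$, with $\|v\|_\cH=1$, and $\sigma(x,\pi(x))=|x-\pi(x)|$, which gives $q=m$. The two maps $\pm(\varepsilon+\beta m+\beta v)$ equal $\pm\varepsilon$ at every input, so both are compatible with $Y=0$. If one of them is the true map, the parameter of the other is feasible and lies at distance $2(C\varepsilon+\beta q)$ from $\theta_\rho$. Thus, in this case, \eqref{eqn:bound} loses at most the factor $(1-q)^{-1}$. Since this kernel depends on the inputs, faster rates for a fixed smooth kernel are not excluded.

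\section{Conclusion}\label{sec:concl}

This paper gave a direct proof of the convergence theorem of~\cite{DNDM}. Orthogonality turns the parameter error into a moment of the difference between two maps that fit the same data, and a comparison with the nearest input bounds that moment. The argument retains the generality of the original statement and makes it quantitative. The closed form of the estimator and its worst-case optimality were obtained by direct verification.

The bound uses only first differences of the basis and of the kernel sections. On regular domains, replacing the nearest input with a local polynomial reconstruction is a natural way to seek higher rates for smoother models.

\end{document}
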